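\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A short proof of the KLD-based design conditions]{A short proof of the Kullback--Leibler observer design conditions for bias injection attack detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dong and Teixeira gave four sufficient conditions for an observer to guarantee a prescribed Kullback--Leibler divergence (KLD) against the least detectable sensor bias of a given impact. They are a bi-convex condition and a linear matrix inequality (LMI) condition for one step after the attack, and two such conditions for the steady state. This paper gives a short, self-contained proof of all four under the original hypotheses: the plant is linear with Gaussian noise, the residual covariance is positive definite and, for the steady state, $1$ is not an eigenvalue of the plant matrix. The KLD is half the energy of a noise sequence that imitates the attack. Once this is noted, each condition follows by evaluating its quadratic form at one vector built from the attack and its residual. The proof uses no Lagrange duality, Schur complement or matrix inversion lemma.
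\end{abstract}

\maketitle

\section{Introduction}
A networked control system is commonly monitored through the residual of an observer. In a bias injection attack (BIA), an adversary adds a constant offset to some sensors, choosing it so that the plant is disturbed while the residual hardly changes~\cite{TSSJ}. In the presence of noise, the change can be measured by the Kullback--Leibler divergence (KLD) between the attacked and nominal residuals~\cite{BPG}. The defender then wants an observer gain that makes this divergence large for every harmful bias.

\subsection{Related work}
Dong and Teixeira~\cite{DT} study this max-min problem for an arbitrary set of compromised sensors and a positive semidefinite impact weight. By their account, the earlier work~\cite{Tosun} treats attacks on all sensors with a positive definite weight. The main results of~\cite{DT} are its four theorems. Theorems~3.4 and~3.7 give bi-convex sufficient conditions for one-step and steady-state detectability, and Theorems~3.5 and~3.8 give linear matrix inequality (LMI) conditions for the same two cases. We know of no other proof of these theorems. Likelihood-based observer tuning is also studied in~\cite{PBB}, for changes in the model parameters.

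The proofs in~\cite{DT} are chains of matrix inequalities resting on four lemmas. They use the S-lemma, the Lyapunov stability theorem, two matrix forms of Young's inequality, Sylvester's determinant identity, the matrix inversion lemma and nine Schur complements.

The ideas used here in their place are classical. Reading an LMI as a dissipation inequality, and summing it to bound a state by the input energy, comes from~\cite{Willems} and~\cite[Section~6.1]{BEFB}. The expression of a squared Mahalanobis distance as a noise energy is the usual least-norm formula; a version of it is applied to attack monitoring in~\cite[Theorem~1(b)]{PZ}. The view of slack matrices as multipliers of the system equations is that of de~Oliveira and Skelton~\cite{dOS}. No result from these works is assumed below.

\subsection{Main contributions}
The design conditions are due to Dong and Teixeira. What this paper adds is the following.
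\begin{itemize}
\item \textbf{One vector for each condition:} Each of the four conditions is evaluated at one explicit vector (Theorems~\ref{thm:one} and~\ref{thm:inf}). The vector does not depend on the slack matrix $Y$, and the error dynamics make all terms containing $Y$ cancel. These terms, which~\cite{DT} has to bound, therefore need no estimate.
\item \textbf{One energy bound for all conditions:} The remaining terms are compared with the KLD by a single telescoping sum (Lemma~\ref{lem:energy}). The only other estimate is one scalar Cauchy--Schwarz inequality, for the one-step LMI.
\item \textbf{A limit on the LMI designs:} A small change of vector shows that, for constant biases, neither LMI can certify more than the detectability at attack onset (Corollary~\ref{cor:ceiling}).
\end{itemize}

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:main} contains the proof. Section~\ref{sec:example} works out a scalar example, and Section~\ref{sec:concl} concludes. For completeness, Appendix~\ref{app} gives the classical argument for the Kalman filter at attack onset, on which the four conditions do not depend.

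\medskip\noindent\textbf{Notation.}
We write $\|x\|_Q^2=x^\top Qx$ for $Q\succeq0$, and $\|x\|$ for the Euclidean norm. A tuple of vectors stands for the stacked column, and $*$ marks blocks determined by symmetry. To \emph{test} an inequality $N\succeq0$ with a vector $z$ is to write down $z^\top Nz\ge0$.

\section{Model Description and Problem Statement}\label{sec:model}

\subsection{System model}
The plant and the observer are
\begin{align*}
x(k+1)&=Ax(k)+Bu(k)+B_\omega\omega(k), & y(k)&=Cx(k)+D_\omega\omega(k)+y_a(k),\\
\hat x(k+1)&=A\hat x(k)+Bu(k)+Lr(k), & r(k)&=y(k)-C\hat x(k),
\end{align*}
where $x(k)\in\R^{n_x}$, $y(k)\in\R^{n_y}$, the $\omega(k)$ are independent standard Gaussian vectors, and $y_a$ is the attack. Put
\[
F=A-LC,\qquad E=B_\omega-LD_\omega .
\]
The error $\tilde x=x-\hat x$ obeys
\begin{equation}\label{eq:error}
\tilde x(k+1)=F\tilde x(k)+E\omega(k)-Ly_a(k),\qquad
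r(k)=C\tilde x(k)+D_\omega\omega(k)+y_a(k).
\end{equation}
A gain $L$ is \emph{stabilizing} if $F$ has spectral radius less than one. In that case the stationary attack-free residual is $\sum_{j\ge0}H_j\omega(k-j)$, where $H_0=D_\omega$ and $H_j=CF^{j-1}E$ for $j\ge1$. Its covariance is
\begin{equation}\label{eq:Sigma}
\Sigma=\Sigma(L)=\sum_{j\ge0}H_jH_j^\top .
\end{equation}
As in~\cite{DT}, the following is assumed throughout.

\begin{assumption}\label{as}
The covariance $\Sigma(L)$ is positive definite for stabilizing $L$.
\end{assumption}

Detectability of $(A,C)$ and stabilizability of $(A,B_\omega)$ are also assumed in~\cite{DT}. The former ensures that stabilizing gains exist, but neither is used in the proofs below.

\subsection{BIA characterization}
The attack starts at time $0$, with the error in its stationary regime, and from then on
\[
y_a(k)=d:=D_a\bar a,\qquad \bar a\in\R^{n_a}.
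\]
The matrix $D_a$ selects the compromised sensors. The impact of the attack is
\[
\|d\|_W^2=\bar a^\top\Gamma\bar a,\qquad W=R_W^\top R_W\succeq0,\qquad \Gamma=D_a^\top WD_a,
\]
where $\Gamma$ is nonzero but may be singular.

The attack leaves the residual covariance unchanged. By~\eqref{eq:error}, the means $m_k$ of the error and $\bar r_k$ of the residual satisfy
\begin{equation}\label{eq:mean}
m_0=0,\qquad m_{k+1}=Fm_k-Ld=Am_k-L\bar r_k,\qquad \bar r_k=Cm_k+d .
\end{equation}
For stabilizing $L$ they converge to limits $m_\infty$ and $\bar r_\infty$. The detectability at time $k\le\infty$ is the KLD between $\mathcal N(\bar r_k,\Sigma)$ and $\mathcal N(0,\Sigma)$, which is $\frac12\|\bar r_k\|^2_{\Sigma^{-1}}$.

\subsection{Problem statement}
\begin{problem}[Worst-case detector design~\cite{DT}]\label{prob}
For $k\in\{0,1,\infty\}$, maximize
\[
J_k(L)=\inf_{\bar a}\Big\{\tfrac12\|\bar r_k\|^2_{\Sigma^{-1}}:\ \|d\|_W^2\ge1\Big\}
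\]
over stabilizing gains $L$. The supremum is denoted by $J_k^*$.
\end{problem}

Call a pair $(L,\lambda)$ with $\lambda\ge0$ \emph{$k$-admissible} if $L$ is stabilizing and
\begin{equation}\label{eq:goal}
\lambda\|d\|_W^2\le\tfrac12\|\bar r_k\|^2_{\Sigma^{-1}}\qquad\text{for every }\bar a\in\R^{n_a}.
\end{equation}
These are exactly the constraints of the reformulated design problems in~\cite[(14) and (19)]{DT}. Inequality~\eqref{eq:goal} is equivalent to $\lambda\le J_k(L)$, because it is trivial when $\|d\|_W=0$ and every other attack can be rescaled to $\|d\|_W=1$. Our task is thus to show that each design condition produces admissible pairs.

\section{Main results}\label{sec:main}
All four designs involve symmetric matrices $P\succ0$ and $Z\succ0$, of orders $n_x$ and $n_y$, and a slack matrix $Y\in\R^{n_y\times n_a}$. They share the constraints
\begin{equation}\label{eq:base}
\begin{bmatrix}P&PF&PE\\ *&P&0\\ *&*&I\end{bmatrix}\succ0,
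\qquad
\begin{bmatrix}Z&ZC&ZD_\omega\\ *&P&0\\ *&*&I\end{bmatrix}\succ0 .
\end{equation}
In the bi-convex designs $L$ is a variable, and the constraints are affine once either $L$ or $(P,Y)$ is fixed. In the LMI designs the variable is $G=PL$, so that $PF=PA-GC$ and $PE=PB_\omega-GD_\omega$ are affine, and the gain is recovered as $L=P^{-1}G$.

One lemma serves all four designs.

\begin{lemma}[Imitation of a residual by noise]\label{lem:energy}
If~\eqref{eq:base} holds, then $L$ is stabilizing, and every $r\in\R^{n_y}$ can be written as $r=C\xi+D_\omega\eta$ with
\begin{equation}\label{eq:chain}
\|r\|_Z^2\ \le\ \|\xi\|_P^2+\|\eta\|^2\ \le\ \|r\|^2_{\Sigma^{-1}} .
\end{equation}
\end{lemma}

\begin{proof}
Test the two inequalities in~\eqref{eq:base} with $(-Fx-Ew,x,w)$ and $(-Cx-D_\omega w,x,w)$, respectively. This gives
\begin{equation}\label{eq:diss}
\|Fx+Ew\|_P^2\le\|x\|_P^2+\|w\|^2,\qquad
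\|Cx+D_\omega w\|_Z^2\le\|x\|_P^2+\|w\|^2,
\end{equation}
strictly unless $(x,w)=0$. Taking $w=0$ shows that $F$ has operator norm less than one for $\|\cdot\|_P$. Hence $L$ is stabilizing, and the series below converge geometrically.

Let $w_j=H_j^\top\Sigma^{-1}r$. By~\eqref{eq:Sigma},
\[
\sum_{j\ge0}H_jw_j=r,\qquad \sum_{j\ge0}\|w_j\|^2=\|r\|^2_{\Sigma^{-1}} .
\]
Thus $r=C\xi+D_\omega\eta$ with $\eta=w_0$ and $\xi=\sum_{j\ge1}F^{j-1}Ew_j$. The $N$th partial sum of $\xi$ is reached from $0$ by applying $x\mapsto Fx+Ew$ with $w=w_N,\dots,w_1$ in turn. By~\eqref{eq:diss}, each step increases $\|x\|_P^2$ by at most $\|w\|^2$. Letting $N\to\infty$ gives $\|\xi\|_P^2\le\sum_{j\ge1}\|w_j\|^2$, which is the right inequality in~\eqref{eq:chain}. The left one is the second inequality in~\eqref{eq:diss}.
\end{proof}

In each proof below, $\bar a$ is an arbitrary attack, $d=D_a\bar a$ and $v=Y\bar a$. Stability is supplied by the lemma, so only~\eqref{eq:goal} has to be checked.

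\subsection{Design conditions for one-step detectability}

\begin{theorem}[One-step designs; {\cite[Theorems 3.4 and 3.5]{DT}}]\label{thm:one}
Under Assumption~\ref{as}, consider the following problems.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The bi-convex problem of maximizing $\lambda\ge0$ over $(L,P,Z,Y,\lambda)$, subject to~\eqref{eq:base} and
\begin{equation}\label{eq:B1}
\begin{bmatrix}
Y^\top(I-CL)D_a+D_a^\top(I-CL)^\top Y-\lambda\Gamma & Y^\top\\ * & \frac12Z
\end{bmatrix}\succeq0 .
\end{equation}
\item For a given $\gamma>0$, the LMI problem of minimizing $\mu=1/\lambda>0$ over $(G,P,Z,Y,\mu)$, subject to~\eqref{eq:base} and
\begin{equation}\label{eq:L1}
\begin{bmatrix}
Y^\top D_a+D_a^\top Y & D_a^\top R_W^\top & Y^\top C & D_a^\top G^\top & Y^\top D_\omega & 0\\
* & 2\mu I & 0 & 0 & 0 & \mu I\\
* & * & (2+\gamma^{-1})^{-1}P & 0 & 0 & 0\\
* & * & * & \gamma^{-1}P & 0 & 0\\
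* & * & * & * & \frac12I & 0\\
* & * & * & * & * & \mu I
\end{bmatrix}\succeq0 .
\end{equation}
\end{enumerate}
At every feasible point of either problem, $(L,\lambda)$ is $1$-admissible. In particular, $\lambda\le J_1(L)$, and the optimal value of $\lambda$ is at most $J_1^*$.
\end{theorem}

\begin{proof}
Let $r=\bar r_1$. By~\eqref{eq:mean}, $d-CLd-r=0$.

(i) Testing~\eqref{eq:B1} with $(\bar a,-r)$ gives
\[
\lambda\|d\|_W^2\le 2v^\top(d-CLd-r)+\tfrac12\|r\|_Z^2=\tfrac12\|r\|_Z^2,
\]
and~\eqref{eq:chain} yields~\eqref{eq:goal}.

(ii) Write $r=C\xi+D_\omega\eta$ as in Lemma~\ref{lem:energy}, and put $\ell=Ld$ and $s=\lambda R_Wd$. Test~\eqref{eq:L1} with
\begin{equation}\label{eq:vec}
(\bar a,\ -s,\ -\xi-\ell,\ -\gamma\ell,\ -\eta,\ s).
\end{equation}
The terms containing $Y$ add up to $2v^\top(d-CLd-r)=0$. Those containing $s$ add up to $-2s^\top R_Wd+\mu\|s\|^2=-\lambda\|d\|_W^2$. Since $Gd=P\ell$, the fourth block row and column contribute $-2\gamma\|\ell\|_P^2+\gamma\|\ell\|_P^2$. Therefore
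\[
\lambda\|d\|_W^2
\le\frac{\|\xi+\ell\|_P^2}{2+\gamma^{-1}}-\gamma\|\ell\|_P^2+\tfrac12\|\eta\|^2
\le\tfrac12\|\xi\|_P^2+\tfrac12\|\eta\|^2 ,
\]
where the last step uses the Cauchy--Schwarz inequality
\[
(\|\xi\|_P+\|\ell\|_P)^2\le(2+\gamma^{-1})\big(\tfrac12\|\xi\|_P^2+\gamma\|\ell\|_P^2\big).
\]
Again~\eqref{eq:chain} yields~\eqref{eq:goal}.
\end{proof}

\subsection{Design conditions for steady-state detectability}

\begin{theorem}[Steady-state designs; {\cite[Theorems 3.7 and 3.8]{DT}}]\label{thm:inf}
Under Assumption~\ref{as}, suppose that $1$ is not an eigenvalue of $A$, and let $M=C(I-A)^{-1}$. Consider the following problems.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The bi-convex problem of maximizing $\lambda\ge0$ over $(L,P,Z,Y,\lambda)$, subject to~\eqref{eq:base} and
\begin{equation}\label{eq:Binf}
\begin{bmatrix}
Y^\top D_a+D_a^\top Y-\lambda\Gamma & Y^\top(I+ML)\\ * & \frac12Z
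\end{bmatrix}\succeq0 .
\end{equation}
\item For a given $\gamma>0$, the LMI problem of maximizing $\lambda\ge0$ over $(G,P,Z,Y,\lambda)$, subject to~\eqref{eq:base} and
\begin{equation}\label{eq:Linf}
\begin{bmatrix}
Y^\top D_a+D_a^\top Y-\lambda\Gamma & Y^\top & -Y^\top M & 0\\
* & \frac12Z & 0 & G^\top\\
* & * & \gamma^{-1}P & 0\\
* & * & * & \gamma P
\end{bmatrix}\succeq0 .
\end{equation}
\end{enumerate}
At every feasible point of either problem, $(L,\lambda)$ is $\infty$-admissible. In particular, $\lambda\le J_\infty(L)$, and the optimal value of $\lambda$ is at most $J_\infty^*$.
\end{theorem}

\begin{proof}
Let $r=\bar r_\infty$. In the limit, \eqref{eq:mean} reads $(I-A)m_\infty=-Lr$ and $r=Cm_\infty+d$. Hence $d-r-MLr=0$.

Test~\eqref{eq:Binf} with $(\bar a,-r)$, or test~\eqref{eq:Linf} with $(\bar a,-r,Lr,\gamma^{-1}Lr)$. In the second case $Gr=PLr$, so the terms containing $G$ or $P$ add up to $\gamma^{-1}(-2+1+1)\|Lr\|_P^2=0$. Both tests therefore give
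\[
\lambda\|d\|_W^2\le 2v^\top(d-r-MLr)+\tfrac12\|r\|_Z^2=\tfrac12\|r\|_Z^2,
\]
and~\eqref{eq:chain} yields~\eqref{eq:goal}.
\end{proof}

The four theorems of~\cite{DT} are now proved. What follows are by-products of the argument.

\subsection{Comparison with attack-onset detectability}

\begin{corollary}[Conservatism of the LMI designs]\label{cor:ceiling}
Every feasible point of the LMI problem in Theorem~\ref{thm:one}\textup{(ii)} or Theorem~\ref{thm:inf}\textup{(ii)} satisfies $\lambda\le J_0(L)\le J_0^*$, whatever the value of $\gamma$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:energy} to $\bar r_0=d$, so that $d=C\xi+D_\omega\eta$. Testing~\eqref{eq:L1} with the vector~\eqref{eq:vec}, now with $\ell=0$, gives $\lambda\|d\|_W^2\le\frac12\|\xi\|_P^2+\frac12\|\eta\|^2$. Testing~\eqref{eq:Linf} with $(\bar a,-d,0,0)$ gives $\lambda\|d\|_W^2\le\frac12\|d\|_Z^2$. In both cases~\eqref{eq:chain} yields~\eqref{eq:goal} for $k=0$.
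\end{proof}

The corollary limits the certified value $\lambda$, not the detectability that the computed gain actually achieves. When the steady-state Kalman gain exists, it attains $J_0^*$ (Proposition~\ref{prop:kalman}).

\subsection{Gradually injected biases}

\begin{remark}[One-step designs for a gradual attack]
In~\cite[Section~3.4]{DT} the bias is injected at a rate $\beta\in(0,1]$, which gives $\bar r_1=\beta(2-\beta)d-\beta CLd$. Condition~\eqref{eq:B1} is modified there by putting $\beta((2-\beta)I-CL)$ in place of $I-CL$, and the test with $(\bar a,-\bar r_1)$ applies unchanged. In~\eqref{eq:L1}, the first diagonal block is multiplied by $\beta(2-\beta)$ and the third becomes $(2+\beta^2/\gamma)^{-1}P$. If the third entry of~\eqref{eq:vec} is changed to $-\xi-\beta\ell$, the terms containing $Y$ still cancel, and the proof ends with
\[
\|\xi+\beta\ell\|_P^2\le(2+\beta^2/\gamma)\big(\tfrac12\|\xi\|_P^2+\gamma\|\ell\|_P^2\big).
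\]
\end{remark}

\section{A scalar example}\label{sec:example}
Take $A=B_\omega=0$ and $C=D_\omega=D_a=W=1$. A gain is stabilizing when $|L|<1$. Then $\Sigma=1/(1-L^2)$, $\bar r_1=(1-L)d$ and $\bar r_\infty=d/(1+L)$, so
\[
J_0(L)=\frac{1-L^2}{2},\qquad
J_1(L)=\frac{(1-L)^2(1-L^2)}{2},\qquad
J_\infty(L)=\frac{1-L}{2(1+L)} .
\]
By Corollary~\ref{cor:ceiling}, neither LMI certifies more than $1/2$. However, $J_1(-1/2)=27/32$, and $J_\infty(L)\to\infty$ as $L\downarrow-1$. No choice of $\gamma$ closes these gaps. The example also shows why $J_k^*$ was defined as a supremum.

\section{Conclusions}\label{sec:concl}
The four design conditions of Dong and Teixeira hold for one reason. Their slack matrix multiplies an equation that the attack and its mean residual satisfy, and what remains is at most half the energy of a noise sequence producing the same residual. This gives a proof with one lemma and one substitution for each condition. It also shows that a certificate above the onset detectability cannot come from~\eqref{eq:L1} or~\eqref{eq:Linf}.

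\appendix
\section{The Kalman filter at attack onset}\label{app}
For a stabilizing gain $L$, let $S(L)=\sum_{j\ge0}F^jEE^\top(F^j)^\top$ be the stationary error covariance, so that $\Sigma(L)=CS(L)C^\top+D_\omega D_\omega^\top$. The steady-state Kalman gain is the stabilizing gain $K$ that satisfies
\begin{equation}\label{eq:K}
K\Sigma(K)=AS(K)C^\top+B_\omega D_\omega^\top .
\end{equation}
The proof below is the one in~\cite{DT}, together with the textbook argument~\cite{AM} for the covariance minimality that is quoted there. No novelty is claimed for it.

\begin{proposition}[Onset optimality; {\cite[Proposition 3.3]{DT}}]\label{prop:kalman}
Under Assumption~\ref{as}, if the steady-state Kalman gain $K$ exists, then $J_0(K)=J_0^*$ for all $D_a$ and $W$ with $\Gamma\ne0$.
\end{proposition}

\begin{proof}
Let $S=S(K)$, and let $F$ and $E$ belong to any stabilizing gain $L$. Completing the square with~\eqref{eq:K} gives
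\[
FSF^\top+EE^\top=S+(L-K)\Sigma(K)(L-K)^\top\succeq S .
\]
Iterating and using $F^j\to0$, we get $S(L)\succeq S$, and hence $\Sigma(L)\succeq\Sigma(K)$. Thus $d^\top\Sigma(L)^{-1}d\le d^\top\Sigma(K)^{-1}d$ for every $d$. Since $\bar r_0=d$ for every gain, $J_0(L)\le J_0(K)$.
\end{proof}

\end{document}
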